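# Rate-optimal testing for integer integration in functional time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deciding whether the integration order of a curve-valued time series is an integer. In the model of Seo and Shang (2025), we construct a test that has a standard normal null limit and detects departures of order $T^{-1/3}$. Their variance-ratio test misses departures smaller than $1/\log T$, and we show that it can be oversized when the dominant subspace has dimension above one. The new rate is minimax optimal and improves to $T^{-\beta/(2\beta+1)}$ for short-run dynamics of smoothness $\beta$. It holds for a dominant subspace of any dimension, any finite number of integration orders, and any positive gap $g$ between the two largest, none of which needs to be known. If the number of orders is unbounded, the optimal rate becomes $(\log T)^{-2}T^{-\Theta(\sqrt g)}$.

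## 1 Introduction

Yield curves, mortality profiles and income densities are commonly modelled as time series in a Hilbert space, and many such series are highly persistent. Li et al. (2020, 2023) and Seo and Shang (2024) describe this persistence by fractional integration whose order varies over orthogonal subspaces. The largest order $d_1$ is the order of the series, and the subspace carrying it is called dominant.

For scalar series, the optimal semiparametric rate for the memory parameter is $T^{-\beta/(2\beta+1)}$, where $\beta$ measures the smoothness of the short-run spectrum (Giraitis et al., 1997; Andrews and Guggenberger, 2003). For curves, Li et al. (2021) prove asymptotic normality of a local Whittle estimator when the memory is constant over the support of the curve. Seo and Shang (2024) and Seo et al. (2026a, 2026b) give consistency results that allow several orders.

Several orders are harder to handle because an estimated dominant direction picks up the less persistent components. For Gaussian vector series, Chen and Hurvich (2006, Theorem 3) obtain a centred normal limit under a bandwidth condition that forces a rate slower than $T^{-g/(2g+1)}$. Here $g$ is the unknown gap between the two largest orders. Abry and Didier (2018) study a related wavelet eigenvalue method in finite dimension.

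The closest work to ours is Seo and Shang (2025), henceforth SS. Their main result (Propositions 3.2–3.5 and Corollary 3.1) states that a sequence of KPSS-type tests of integer integration has correct asymptotic size and is consistent against fixed fractional alternatives. It assumes a finite-dimensional dominant subspace and several high-level conditions. It leaves open how small a departure from an integer can be detected, and whether the answer depends on the gap.

We answer both questions. Under weaker assumptions than those of SS, our test has exact asymptotic size and nontrivial power at the scalar optimal rate, for every positive gap. To first order, it behaves as if the dominant subspace were known. We know of no earlier test with these properties for curves with several orders. We also show that the rate must depend on the gap once the number of orders is unbounded. With no gap at all, it is exactly $(\log T)^{-2}$.

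Several of our tools are borrowed. Log-contrasts of wavelet variances are standard for scalar series (Roueff and Taqqu, 2009), as is removing bias by combining bandwidths (Guggenberger and Sun, 2006). Our extrapolation step is a variant of the regularized nonlinear acceleration of Scieur et al. (2016), analysed in the spirit of Juditsky and Nemirovski (2009). The duality between moment matching and polynomial approximation appears in Lepski et al. (1999), and our Chebyshev bounds resemble those for the Lanczos method (Saad, 1980).

Section 2 fixes notation, Section 3 presents the results, and Section 4 concludes. All proofs are in the Supplementary Material.

## 2 Preliminary

### 2.1 Notation

Let $\mathcal H$ be the real $L^2$ space of a compact interval. For operators and matrices, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the operator, trace and Hilbert–Schmidt norms, and $\langle A,B\rangle_2=\operatorname{tr}(A^*B)$. For a sequence $a$ of numbers or operators, $|a|_p=(\sum_k\|a_k\|^p)^{1/p}$. A polynomial is identified with its coefficient sequence. Functions of self-adjoint operators act on the eigenvalues. The lag operator is $L$, and $\Delta=1-L$.

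### 2.2 Fractionally-integrated functional time series

Write $(1-z)^{-d}=\sum_{k\ge0}\pi_k(d)z^k$, where $\pi_k(d)=d(d+1)\cdots(d+k-1)/k!$. The truncated filter is $\Delta_+^{-d}u_t=\sum_{k=0}^{t-1}\pi_k(d)u_{t-k}$. We allow both of the usual initializations.

**Definition 1.** A sequence $\{x_t\}_{t\ge1}$ is an *integral of order $d$* of a stationary linear process $u_t$ if either $x_t=\Delta_+^{-d}u_t$ (Type II) or $x_t=\Delta_+^{-n}(\Delta^{n-d}u)_t$ (Type I). Here $n$ is the least nonnegative integer with $d-n<1/2$.

The hypotheses concern the largest order in the series:
$$H_0:d_1\in\mathbb Z\qquad\text{against}\qquad H_1:d_1\notin\mathbb Z .$$

## 3 Testing integer integration

### 3.1 Assumptions

Fix $\beta>0$ and $\bar d\ge2$. We observe $Y_t=Y_0+X_t$ for $t=1,\dots,T$, where $Y_0$ is arbitrary.

**Assumption F.**

(i) There are finitely many orthogonal projections $P_1,\dots,P_K$ summing to the identity, and numbers $\bar d\ge d_1>\dots>d_K\ge-\bar d$, such that $P_jX_t$ is an integral of order $d_j$ of $P_jv_t$. Here $v_t=\psi(L)\varepsilon_t=\sum_{k\ge0}\psi_k\varepsilon_{t-k}$.

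(ii) The $\varepsilon_t$ are iid with mean zero, covariance $C_\varepsilon$ and $E\|\varepsilon_t\|^4<\infty$. Also $\sum_k(1+k)^\beta\|\psi_k\|<\infty$.

(iii) $G_1:=P_1GP_1\neq0$, where $G=\psi(1)C_\varepsilon\psi(1)^*$.

The assumption of the same name in SS implies this one with $\beta=1$ and $\bar d=2$. We drop their requirements that $P_1$ have finite rank, that $d_K>-1/2$, and that more than four moments exist. Their Assumptions S and A1–A3 are not needed. The components may be arbitrarily correlated.

For uniform statements, fix $C_*\ge30$. For $g\in[0,1]$, let $\mathcal P(\bar K,g)$ be the class of models satisfying Assumption F with $K\le\bar K$, with $d_1-d_2\ge g$ if $K\ge2$, and with
$$E\|\varepsilon_t\|^4\le C_*,\qquad \sum_k(1+k)^\beta\|\psi_k\|\le C_*,\qquad \|G_1\|\ge1/C_* .$$
To cover local alternatives, we let the model depend on $T$.

**Assumption U.** (i) The models lie in $\mathcal P(\bar K,g)$ for some fixed $C_*$, $\bar K<\infty$ and $g>0$. (ii) $\lim_{n\to\infty}\sup_T\sum_{k>n}k^\beta\|\psi_k\|=0$.

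Every fixed model satisfying Assumption F satisfies Assumption U. The test of Section 3.3 does not use $C_*$, $\bar K$ or $g$.

### 3.2 Two limitations of the variance-ratio test

Let $\mathcal K_T=\sum_{t\le T}(\sum_{s\le t}X_s)\otimes(\sum_{s\le t}X_s)$, with leading unit eigenvector $\bar h_T$. Let $\Lambda_T$ be the uncentred Bartlett long-run covariance estimator of $X_t$, with bandwidth $q\to\infty$ and $q=o(T^{1/2})$. SS test $d_1=0$ by comparing
$$V_0=T^{-2}\langle\mathcal K_T\bar h_T,\bar h_T\rangle/\langle\Lambda_T\bar h_T,\bar h_T\rangle$$
with quantiles of $\int_0^1W_1^2$. Here $W_r$ denotes standard Brownian motion in $\mathbb R^r$.

**Proposition 3.1.** *(i) Let $P_1$ have rank $r<\infty$ and $P_2=I-P_1$. Let $X_t=P_1\varepsilon_t+\Delta^{1/4}P_2\varepsilon_t$, where the $\varepsilon_t$ are iid centred Gaussian and $P_1\varepsilon_t$ has covariance $P_1$. Then*
$$V_0\overset{d}{\to}\lambda_{\max}\Big(\int_0^1W_rW_r^\top\Big),$$
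*and this limit is stochastically larger than $4\chi^2_r/\pi^2$.*

*(ii) Let $X_t=\Delta_+^{-d_1}\xi_t$ be scalar, with $\xi_t$ iid $N(0,1)$ and $d_1\log T\to0$. Then $V_0\overset{d}{\to}\int_0^1W_1^2$.*

**Remark 3.1.** With $C_\varepsilon$ positive definite, the model in (i) meets the assumptions of Proposition 3.2 of SS. The null limit stated there therefore fails in this model for $r\ge2$. Its proof treats the limit of $\bar h_T$ as independent of the Brownian motion, which is harmless when $r=1$. With their upper critical value 2.126, the nominal 5% test has limiting size above 0.07, 0.26 and 0.87 for $r=2,4,10$. Part (ii) confirms their observation that the test needs departures of order $1/\log T$.

### 3.3 Testing I($k$)-ness against FI alternatives

Choose an integer $N\ge\bar d+\beta+2$, integers $\ell\asymp T^{1/(2\beta+1)}$, and integers $R\to\infty$ with $R=o(\log T)$. Put
$$\ell_r=2^r\ell,\qquad \rho_T=(\ell/T)^{1/2}\asymp\ell^{-\beta}\asymp T^{-\beta/(2\beta+1)} .$$
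At an integer scale $b$, define the filtered curves and their sample covariance by
$$U_{b,t}=b^{1/2-N}(1-L^b)^N(1+L+\dots+L^{b-1})^NY_t,\qquad \hat F(b)=\frac1{T-2Nb}\sum_{t=2Nb+1}^TU_{b,t}\otimes U_{b,t}.$$
Statistics may be defined arbitrarily if a denominator or the argument of a logarithm vanishes. This event has probability tending to zero.

We first estimate $Q=G_1/\operatorname{tr}G_1$, which is supported on the dominant subspace. Each operator $\hat Q_r=\hat F(\ell_r)/\operatorname{tr}\hat F(\ell_r)$ estimates $Q$, but with a bias that can be as large as $\ell_r^{-g}$. As a function of $r$, this bias is close to a finite sum of geometric sequences, so it can be extrapolated away. Let $\hat c$ minimize
$$J(c)=\sum_{i=1}^R\Big\|\sum_{r=0}^Rc_r(\hat Q_{r+i}-\hat Q_r)\Big\|_2^2+\rho_T^2\sum_{r=0}^Rc_r^2\quad\text{subject to}\quad\sum_{r=0}^Rc_r=1,$$
and set $\hat Q=\sum_r\hat c_r\hat Q_r$. This is a ridge regression with $R+1$ unknowns.

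**Proposition 3.2.** *Under Assumption U(i), $\|\hat Q-Q\|_2=O_p(R4^R\rho_T)$, where $R4^R=T^{o(1)}$.*

Next fix a Lipschitz function $f:\mathbb R\to[0,\infty)$ with $f(0)=0$ and $f>0$ on $(0,\infty)$. Put $\hat A=f(\hat Q)$ and $A=f(Q)$. With $m=\lfloor\beta/2\rfloor$, define weights $\omega_i$ and an estimator by
$$\sum_{i=0}^{m+1}\omega_iz^i=\frac{z-1}{\log4}\prod_{a=1}^m\frac{z-4^{-a}}{1-4^{-a}},\qquad \hat d=\sum_{i=0}^{m+1}\omega_i\log\langle\hat A,\hat F(\ell_i)\rangle_2 .$$
For $\beta<2$, which includes the setting of SS, this is simply
$$\hat d=\log_4\frac{\langle\hat A,\hat F(2\ell)\rangle_2}{\langle\hat A,\hat F(\ell)\rangle_2}.$$

To standardize $\hat d$, let $w_d(u)=|2\sin(u/2)|^{4N}|u|^{-2N-2d}$ and
$$\kappa(d)=\frac1{2\pi}\int_{\mathbb R}w_d,\qquad \sigma^2(d)=\frac1{\pi\kappa(d)^2}\int_{\mathbb R}\Big(\sum_i\omega_i2^iw_d(2^iu)\Big)^2du,\qquad \nu=\frac{\langle A,Q\rangle_2^2}{\|AQ\|_2^2}\ge1 .$$
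Both functions are continuous on $[-\bar d,\bar d]$. They are also positive, as the integrands are nonzero at $u=\pi$. Let $\hat\nu$ be $\nu$ computed from $(\hat A,\hat Q)$. Let $\hat\sigma$ be $\sigma$ evaluated at the point of $[-\bar d,\bar d]$ closest to $\hat d$. Define
$$Z(d)=\hat\nu^{1/2}(\hat d-d)/(\rho_T\hat\sigma).$$

**Proposition 3.3 (Main result).** *Under Assumption U(i), $\hat d-d_1=O_p(\rho_T)$. If U(ii) also holds, then*
$$Z(d_1)\overset{d}{\to}N(0,1).$$
*In that case, $\hat d$ differs by $o_p(\rho_T)$ from the infeasible estimator that uses $A$ in place of $\hat A$, which depends on the dominant component alone.*

Thus $Z(k)$ tests I($k$)-ness for any integer $k$ in the range. To test $H_0$, let $\hat k$ be the integer nearest to $\hat d$, and set
$$\mathcal D_T=\mathbb 1\{|Z(\hat k)|\le z_{1-\alpha}\},\qquad\alpha\in(0,1/2).$$
Here $z_{1-\alpha}$ is a quantile of the standard normal distribution function $\Phi$, and $\mathcal D_T=1$ means acceptance.

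**Corollary 3.1.** *Let Assumption U hold, and put $\theta_T=\nu^{1/2}\operatorname{dist}(d_1,\mathbb Z)/\{\rho_T\sigma(d_1)\}$. Then*
$$\operatorname{pr}(\mathcal D_T=1)=\Phi(z_{1-\alpha}-\theta_T)-\Phi(-z_{1-\alpha}-\theta_T)+o(1).$$
*In particular, the asymptotic size is $2\alpha$, and the power tends to one whenever $T^{\beta/(2\beta+1)}\operatorname{dist}(d_1,\mathbb Z)\to\infty$.*

**Remark 3.2.** The local power does not involve the subdominant components. Take $f(x)=\max(x,0)/\max(x,x_0)^2$, and suppose that the nonzero eigenvalues of $Q$ are at least $x_0>0$. Then $\nu=\operatorname{rank}G_1$, so additional dominant directions increase the power. Inverting $Z(d)$ gives a confidence interval for $d_1$ of length $O_p(\rho_T)$, where the procedure of SS locates a fractional order between consecutive integers.

### 3.4 Optimality

Let $\delta_T^*(\bar K,g)$ be the infimum of those $\delta>0$ for which some test $\mathcal D$ satisfies
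$$\sup_{d_1\in\mathbb Z}\operatorname{pr}(\mathcal D=0)+\sup_{\operatorname{dist}(d_1,\mathbb Z)\ge\delta}\operatorname{pr}(\mathcal D=1)\le\tfrac12,$$
where both suprema run over $\mathcal P(\bar K,g)$.

**Proposition 3.4.** *For each finite $\bar K\ge1$ and each $g\in(0,1]$,*
$$\delta_T^*(\bar K,g)\asymp T^{-\beta/(2\beta+1)}.$$
*Moreover, for any positive $\delta_T=o(\rho_T)$, there are models with $d_1=\delta_T$ that satisfy Assumption U and whose total variation distance from a fixed null model tends to zero.*

The lower bound adapts the scalar two-point argument of Giraitis et al. (1997). The new part is that this bound can be attained in the functional model.

### 3.5 Extensions

#### 3.5.1 An unbounded number of integration orders

In finite dimension, $K$ is bounded by the dimension. For curves no such bound is automatic, and removing it changes the answer.

**Proposition 3.5.** *There are constants $c,C>0$, depending only on $\beta,\bar d,C_*$, such that for all large $T$ and all $g\in[0,1]$,*
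$$c\,(\log T)^{-2}\,T^{-C\sqrt g}\ \le\ \delta_T^*(\infty,g)\ \le\ C\,(\log T)^{-2}\,T^{-c\sqrt g}.$$
*In particular, $\delta^*_T(\infty,0)\asymp(\log T)^{-2}$. The lower bound already holds over Gaussian models with $\psi(z)=I$ and $K=O(\log T)$.*

For small $g$, the bound on $K$ therefore cannot be dropped from Proposition 3.4, whatever test is used. On the other hand, the resolution $1/\log T$ can be improved even when neither $K$ nor the gap is restricted.

#### 3.5.2 Deterministic terms

The factor $(1-L^b)^N$ annihilates polynomials of degree below $N$. Adding such a trend to $Y_t$, with arbitrary coefficients in $\mathcal H$, leaves our statistics and critical values unchanged.

## 4 Concluding remarks

With boundedly many integration orders and any positive gap, integer integration of a functional time series can be tested at the same rate as in the scalar case. With unboundedly many orders, the optimal exponent is of the order of the square root of the gap.

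These results are asymptotic, and we report no simulations. The constants in Proposition 3.2 grow quickly as $g$ decreases, and the extrapolation uses scales up to $4^R\ell$, so long samples may be needed. Optimality refers to rates rather than constants. The smoothness $\beta$ is an input, although $\beta=1$ is always valid in the model of SS. The test behind Proposition 3.5 also uses $C_*$ and $g$.

# Supplementary Material

## A Preliminaries

In this section, constants are uniform over $\mathcal P(\infty,0)$, so they depend on neither $K$ nor the gap. Let $D=\sum_jd_jP_j$. For any function $h$, we have $h(D)=\sum_jh(d_j)P_j$ and $\|h(D)\|\le\max_j|h(d_j)|$.

Let $a_b(k;d)$ be the coefficient of $z^k$ in $b^{1/2-N}(1-z^b)^{2N}(1-z)^{-N-d}$, taken as zero for $k<0$. Put
$$\phi(u;d)=(1-e^{-\mathrm iu})^{2N}(\mathrm iu)^{-N-d},\qquad\vartheta(\lambda)=(1-e^{-\mathrm i\lambda})/(\mathrm i\lambda).$$
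The function $\vartheta$ is smooth and nonzero on $[-\pi,\pi]$, with $\vartheta(0)=1$. For $|d|\le\bar d$ and $|\lambda|\le\pi$,
$$\sum_ka_b(k;d)e^{-\mathrm ik\lambda}=b^{d+1/2}\phi(b\lambda;d)\vartheta(\lambda)^{-N-d},\qquad|\phi(u;d)|^2=w_d(u)\le C(1+|u|)^{-2\beta-4}.\tag{A.1}$$
Define the stationary sequence $\tilde U_{b,t}=\sum_{k\ge0}a_b(k;D)v_{t-k}$, with covariance $F(b)$. Let $\tilde F(b)$ be $\hat F(b)$ computed from $\tilde U_{b,t}$.

**Lemma A.1.** *$\|a_b(k;D)\|\le Cb^{d_1-1/2}(1+k/b)^{-3}$. Consequently $|a_b(\cdot;D)|_1\le Cb^{d_1+1/2}$ and $|a_b(\cdot;D)|_2\le Cb^{d_1}$.*

*Proof.* We use $|\pi_k(x)|\le C(1+k)^{x-1}$, which holds uniformly for $x$ in bounded real sets. Let $|d|\le\bar d$. For $k\le4Nb$, expand $(1-z^b)^{2N}$. Since $N+d\ge1$, this gives $|a_b(k;d)|\le Cb^{1/2-N}b^{N+d-1}=Cb^{d-1/2}$.

For $k>4Nb$, write the generating function as $b^{1/2-N}(1+\dots+z^{b-1})^{2N}(1-z)^{N-d}$. The polynomial factor has degree below $k/2$ and nonnegative coefficients summing to $b^{2N}$. Hence
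$$|a_b(k;d)|\le Cb^{1/2+N}k^{d-N-1}=Cb^{d-1/2}(k/b)^{d-N-1},$$
and $d-N-1\le-3$. Now maximize over $d=d_j$. ∎

**Lemma A.2.** *Let $V_t=\sum_k\Theta_k\varepsilon_{t-k}$ and $V'_t=\sum_k\Theta'_k\varepsilon_{t-k}$ have summable operator coefficients. Let $\Xi$ be the centred average of $V_t\otimes V'_t$ over $n$ distinct dates. Then*
$$E\|\Xi\|_2^2+E(\operatorname{tr}\Xi)^2\le Cn^{-1}|\Theta|_1^2|\Theta'|_2^2,$$
*and the same bound holds with $\Theta$ and $\Theta'$ interchanged.*

*Proof.* We have $n\Xi=\sum_{s,u}(Z_{su}-EZ_{su})$, where $Z_{su}=\sum_t\Theta_{t-s}\varepsilon_s\otimes\Theta'_{t-u}\varepsilon_u$. Centred terms with different index sets $\{s,u\}$ are orthogonal, and so are their traces. Also $\|Z_{su}\|_1\le b_{su}\|\varepsilon_s\|\|\varepsilon_u\|$, where $b_{su}=\sum_t\|\Theta_{t-s}\|\|\Theta'_{t-u}\|$. The left side is thus at most $Cn^{-2}\sum b_{su}^2$. The matrix $(b_{su})$ is the product of one matrix with operator norm at most $|\Theta|_1$ and another with squared Hilbert–Schmidt norm $n|\Theta'|_2^2$. The argument is symmetric in $\Theta$ and $\Theta'$. ∎

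**Lemma A.3.** *For $b\le T/(4N)$, we have $E\|\hat F(b)-\tilde F(b)\|_1\le Cb^{2d_1}b/T$ and*
$$E\|\hat F(b)-F(b)\|_2+E|\operatorname{tr}\{\hat F(b)-F(b)\}|\le Cb^{2d_1}(b/T)^{1/2}.$$

*Proof.* Let $P$ be the sum of the projections of the Type II components. For $t>2Nb$,
$$\tilde U_{b,t}-U_{b,t}=P\sum_{k\ge t}a_b(k;D)v_{t-k}.$$
By Lemma A.1 and Young's convolution inequality, this has mean squared norm at most $Cb^{2d_1}(t/b)^{-5}$, while $E\|\tilde U_{b,t}\|^2\le Cb^{2d_1}$. The first claim follows from Cauchy–Schwarz and $\sum_{t>2Nb}(t/b)^{-5/2}\le Cb$. For the second, apply Lemma A.2 to $\tilde F(b)-F(b)$ with $\Theta=\Theta'=a_b(\cdot;D)*\psi$. ∎

Let $\gamma=\lfloor\beta\rfloor+1-\beta\in(0,1]$ and
$$\varpi(x)=x^\gamma+\sum_kk^\beta\|\psi_k\|\min\{1,(kx)^\gamma\}.$$
This function is increasing and uniformly bounded on $[0,1]$. Under U(ii), $\varpi(1/\ell)\to0$.

**Lemma A.4.** *There are self-adjoint operators $B_a$, not depending on $b$ and with $\|B_a\|_1\le C$, such that*
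$$F(b)=b^D\Big\{\sum_{a=0}^{\lfloor\beta\rfloor}b^{-a}B_a+\mathcal E_b\Big\}b^D,\qquad\|\mathcal E_b\|_1\le Cb^{-\beta}\varpi(1/b).$$
*Moreover, $P_jB_0P_j=\kappa(d_j)P_jGP_j$, and $P_1B_aP_1=0$ for odd $a$.*

*Proof.* On the complexification of $\mathcal H$, let $\Psi(\lambda)=\vartheta(\lambda)^{-N-D}\psi(e^{-\mathrm i\lambda})$ and $H=\Psi C_\varepsilon\Psi^*$. Parseval's identity and (A.1) give
$$F(b)=b^D\Big\{\frac1{2\pi}\int_{-\pi b}^{\pi b}\phi(u;D)H(u/b)\phi(u;D)^*du\Big\}b^D.$$
The Taylor remainder of $e^{-\mathrm ix}$ after degree $\lfloor\beta\rfloor$ is at most $2|x|^\beta\min(1,|x|^\gamma)$. Since $\vartheta$ is smooth, it follows that
$$\Big\|H(\lambda)-\sum_{a\le\lfloor\beta\rfloor}H_a\lambda^a\Big\|_1\le C|\lambda|^\beta\varpi(|\lambda|),$$
with self-adjoint $H_a$, $\|H_a\|_1\le C$ and $H_0=G$.

Set $B_a=(2\pi)^{-1}\int_{\mathbb R}u^a\phi(u;D)H_a\phi(u;D)^*du$. These operators are real, because $u\mapsto-u$ conjugates the integrand. Since $\varpi(|u|/b)\le(1+|u|)\varpi(1/b)$, the Taylor remainder contributes at most $Cb^{-\beta}\varpi(1/b)$ by (A.1). Extending the integrals to $\mathbb R$ costs $O(b^{-2\beta-3})$, which is smaller. The last two claims hold because $|\phi(u;d)|^2=w_d(u)$ is even. ∎

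## B Proofs

Let $\mathsf S$ be the $T\times T$ lower shift matrix. The matrix of $\Delta_+^{-d}$ is $\Pi_d=\exp(d\sum_{k=1}^{T-1}\mathsf S^k/k)$. Hence
$$\Pi_d\Pi_{d'}=\Pi_{d+d'},\qquad\|\Pi_d-I\|\le e^{|d|(1+\log T)}-1.\tag{B.1}$$
In the proofs of Propositions 3.2–3.4, constants may also depend on $\bar K$, $g$ and $f$.

**Proof of Proposition 3.1.** (i) By Donsker's theorem, $T^{-2}P_1\mathcal K_TP_1\overset d\to\int W_rW_r^\top$. Also $E\operatorname{tr}(P_2\mathcal K_TP_2)=O(T^{3/2})$, so $T^{-2}\|\mathcal K_T-P_1\mathcal K_TP_1\|\overset p\to0$. Hence the numerator of $V_0$ has the stated limit. As this limit is positive, the eigenvector equation gives $P_2\bar h_T\overset p\to0$.

The operator $\Lambda_T$ is nonnegative. Its expected trace is bounded, because $X_t$ has summable moving average coefficients. Since $P_1\Lambda_TP_1\overset p\to P_1$, the denominator tends to one.

Finally, let $x=\int_0^1\sqrt2\sin(\pi u/2)W_r(u)du\sim N(0,4\pi^{-2}I_r)$. Cauchy–Schwarz gives $\int W_rW_r^\top\succeq xx^\top$, so the limit is at least $|x|_2^2$.

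(ii) Here $X=\Pi_{d_1}\xi$, and $\|\Pi_{d_1}-I\|\to0$ by (B.1). The numerator is $T^{-2}|\Pi_{d_1}\Pi_1\xi|_2^2=(1+o(1))T^{-2}|\Pi_1\xi|_2^2$. The denominator is $T^{-1}|\Omega^{1/2}X|_2^2$, where the Bartlett matrix $\Omega\succeq0$ has trace $T$. Since $T^{-1}E|\Omega^{1/2}(X-\xi)|_2^2\le\|\Pi_{d_1}-I\|^2$, both have the same limits as when $d_1=0$. ∎

**Proof of Proposition 3.2.** Write $\kappa_1=\kappa(d_1)$, $\bar F_r=\ell_r^{-2d_1}F(\ell_r)$ and $\Xi_r=\ell_r^{-2d_1}\hat F(\ell_r)-\bar F_r$.

*Step 1: the form of the bias.* By Lemma A.4, in trace norm and uniformly in $r\ge0$,
$$\bar F_r=\kappa_1G_1+E_r+O(\rho_T),\qquad E_r=\sum_{(j,k,a)\ne(1,1,0)}\ell_r^{-(2d_1-d_j-d_k+a)}P_jB_aP_k .$$
The sum has boundedly many terms. Each exponent $2d_1-d_j-d_k+a$ is at least $g$, so $\|E_r\|_1\le C\ell^{-g}$. With $\tau=\kappa_1\operatorname{tr}G_1\ge c$, a geometric expansion gives
$$\frac{\bar F_r}{\operatorname{tr}\bar F_r}=\frac{\kappa_1G_1+E_r}{\tau}\sum_{i=0}^{\lceil\beta/g\rceil-1}\Big(-\frac{\operatorname{tr}E_r}\tau\Big)^i+O(\rho_T)=Q+y_r+O(\rho_T).$$
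Multiplying out shows that $y_r=\sum_{h=1}^{n_0}z_h^rM_h$. Here the operators $M_h$ do not depend on $r$, we have $0<z_h\le2^{-g}$, and $n_0$ is bounded in terms of $\bar K,g,\beta$.

Let $p(z)=\prod_h(z-z_h)/(1-z_h)$. For large $T$ its degree is at most $R$, and
$$\sum_rp_r=1,\qquad|p|_1\le\{2/(1-2^{-g})\}^{n_0}\le C,\qquad\sum_rp_ry_{r+i}=0\quad(i\ge0).\tag{B.2}$$

*Step 2: the noise.* Summing the bounds of Lemma A.3 over $r\le2R$ gives
$$\max_{r\le2R}(\|\Xi_r\|_2+|\operatorname{tr}\Xi_r|)=O_p(2^R\rho_T)=o_p(1).$$
Therefore $\hat Q_r=Q+y_r+e_r$, where $\eta:=\max\{\rho_T,\max_{r\le2R}\|e_r\|_2\}=O_p(2^R\rho_T)$.

*Step 3: the extrapolation.* By (B.2), $p$ is feasible, and $J(\hat c)\le J(p)\le5R|p|_1^2\eta^2$. Put $S_i=\sum_r\hat c_r\hat Q_{r+i}$, so that $S_0=\hat Q$. The two parts of $J(\hat c)$ give
$$\max_{i\le R}\|S_i-S_0\|_2\le\sqrt{5R}\,|p|_1\eta,\qquad|\hat c|_1\le\sqrt{5R(R+1)}\,|p|_1\eta/\rho_T .$$
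Using (B.2) again, $\sum_ip_iS_i=Q+\sum_{i,r}p_i\hat c_re_{r+i}$. Hence
$$\|\hat Q-Q\|_2\le|p|_1\max_i\|S_i-S_0\|_2+|p|_1|\hat c|_1\eta\le6R|p|_1^2\eta^2/\rho_T=O_p(R4^R\rho_T).\qquad∎$$

**Proof of Proposition 3.3.** Let $(x_i,h_i)$ and $(x'_j,h'_j)$ be complete eigensystems of $\hat Q$ and $Q$. Then
$$\|\hat A-A\|_2^2=\sum_{i,j}\{f(x_i)-f(x_j')\}^2\langle h_i,h'_j\rangle^2\le C\|\hat Q-Q\|_2^2.$$
Since $f(0)=0$, we have $A=P_1AP_1$ and $\|A\|_2\le C$. Since $\|Q\|\ge c$, both $\|AQ\|_2$ and $\tau_A:=\kappa_1\langle A,G_1\rangle_2$ are bounded away from zero. In particular, $\nu\le C$ and $\hat\nu-\nu\overset p\to0$.

*Step 1: linearization.* Let $0\le i\le m+1$. Because $A=P_1AP_1$,
$$\ell_i^{-2d_1}\langle\hat A,\hat F(\ell_i)\rangle_2=\langle\hat A,P_1\bar F_iP_1\rangle_2+\langle A,\Xi_i\rangle_2+\langle\hat A-A,\ \bar F_i-P_1\bar F_iP_1+\Xi_i\rangle_2 .$$
By Proposition 3.2 and Lemmas A.3 and A.4, the last term is
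$$O_p\{R4^R\rho_T(\ell^{-g}+\rho_T)\}=o_p(\rho_T).$$
This is the point at which any positive gap suffices.

By Lemma A.4, the first term equals $\sum_{a=0}^m\hat\tau_a\ell_i^{-2a}+O_p\{\varpi(1/\ell)\rho_T\}$. The coefficients $\hat\tau_a=\langle\hat A,P_1B_{2a}P_1\rangle_2$ are $O_p(1)$ and do not depend on $i$, and $\hat\tau_0=\tau_A+o_p(1)$. The logarithm of this sum is a polynomial of degree $m$ in $\ell_i^{-2}$, with coefficients free of $i$, up to an error $O_p(\ell^{-2m-2})=o_p(\rho_T)$.

By construction, $\sum_i\omega_i\ell_i^{-2a}=0$ for $0\le a\le m$, and $\sum_i\omega_i\log\ell_i^{2d_1}=d_1$. Therefore
$$\hat d-d_1=\tau_A^{-1}\sum_i\omega_i\langle A,\Xi_i\rangle_2+O_p\{\varpi(1/\ell)\rho_T\}+o_p(\rho_T).\tag{B.3}$$
The same expansion holds for the estimator that uses $A$.

*Step 2: reduction to a quadratic form.* By Lemma A.3, replacing $\hat F$ by $\tilde F$ in $\Xi_i$ costs $O_p(\rho_T^2)$. Let $\bar a_i=\ell_i^{-d_1}a_{\ell_i}(\cdot;d_1)$. Parseval's identity and (A.1) give $|\bar a_i(\cdot-h)-\bar a_i|_2\le C\min(1,h/\ell)$ for $h\ge0$. So the coefficient sequence of
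$$\ell_i^{-d_1}P_1\tilde U_{\ell_i,t}-\sum_k\bar a_i(k)P_1\psi(1)\varepsilon_{t-k}$$
has $|\cdot|_2$-norm at most $C\sum_h\|\psi_h\|\min(1,h/\ell)\le C\ell^{-\min(\beta,1)}$. Each of the two processes has coefficients of $|\cdot|_1$-norm $O(\ell^{1/2})$. By Lemma A.2, exchanging them alters the centred average by $o_p(\rho_T)$.

The sum in (B.3) thus equals $S_T+o_p(\rho_T)$, where
$$S_T=\sum_{s,u\le T}M_{su}\{\langle\zeta_s,\zeta_u\rangle-E\langle\zeta_s,\zeta_u\rangle\},\qquad M_{su}=\sum_i\frac{\omega_i}{T-2N\ell_i}\sum_{t=2N\ell_i+1}^T\bar a_i(t-s)\bar a_i(t-u).$$
The variables $\zeta_s=A^{1/2}\psi(1)\varepsilon_s$ are iid with bounded fourth moments. Their covariance $\Sigma=A^{1/2}G_1A^{1/2}$ satisfies $\tau_A=\kappa_1\operatorname{tr}\Sigma$ and $\nu=(\operatorname{tr}\Sigma)^2/\|\Sigma\|_2^2$.

*Step 3: the matrix $M$.* Lemma A.1 gives $|M_{ss}|\le C/T$ and $\sum_s|M_{ss}|\le C$, as well as a bound on the row sums. Thus
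$$\sup_s\sum_u|M_{su}|\le C\rho_T^2,\qquad\sum_sM_{ss}^2\le C/T=o(\rho_T^2).\tag{B.4}$$
Let $\Gamma_{ij}(h)=\sum_k\bar a_i(k+h)\bar a_j(k)$, which is bounded by $C(1+|h|/\ell)^{-3}$. When $\|M\|_2^2$ is expanded, $\Gamma_{ij}(h)^2$ occurs for $T+O(\ell+|h|)$ pairs of dates. Hence
$$\|M\|_2^2=\frac1T\sum_{i,j}\omega_i\omega_j\sum_h\Gamma_{ij}(h)^2+O(\rho_T^4).$$
By Parseval's identity and (A.1), the main term is
$$\frac{\rho_T^2}{2\pi}\int_{-\pi\ell}^{\pi\ell}\Big(\sum_i\omega_i2^iw_{d_1}(2^iu)\Big)^2|\vartheta(u/\ell)|^{-4(N+d_1)}du .$$
Dominated convergence gives $\|M\|_2^2=\rho_T^2\{\kappa_1^2\sigma^2(d_1)/2+o(1)\}$.

*Step 4: normality.* By (B.4), the diagonal part of $S_T$ is $o_p(\rho_T)$. The rest is the sum of the martingale differences $\xi_s=2\langle\zeta_s,\sum_{u<s}M_{su}\zeta_u\rangle$. Its variance is
$$2\|\Sigma\|_2^2\sum_{s\ne u}M_{su}^2=\rho_T^2\{\tau_A^2\sigma^2(d_1)/\nu+o(1)\}\asymp\rho_T^2 .$$
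Discarding sufficiently remote indices makes the sum finite, with negligible error.

Let $M_-$ be the strictly lower triangular part of $M$. Schur's test and (B.4) give $\|M_-\|\le C\rho_T^2$. The conditional variances of the $\xi_s$ sum to $4\sum_{u,u'}(M_-^\top M_-)_{uu'}\langle\Sigma\zeta_u,\zeta_{u'}\rangle$. This sum has variance at most $C\|M_-^\top M_-\|_2^2\le C\rho_T^6$. Also
$$\sum_sE\xi_s^4\le C\sum_s\Big(\sum_uM_{su}^2\Big)^2\le C\rho_T^6 .$$
After standardization, the conditional variances therefore sum to $1+o_p(1)$ and the fourth moments sum to $o(1)$. These two conditions imply a standard normal limit (Hall and Heyde, 1980, Corollary 3.1).

Since $\varpi(1/\ell)$ is bounded, (B.3) now gives $\hat d-d_1=O_p(\rho_T)$, and hence $\hat\sigma-\sigma(d_1)\overset p\to0$. Under U(ii), $\varpi(1/\ell)\to0$, and the remaining claims follow from (B.3). ∎

**Proof of Corollary 3.1.** It suffices to consider subsequences along which $\theta_T$ converges in $[0,\infty]$. If the limit is finite, then $\hat k$ is the integer nearest to $d_1$ with probability tending to one. In that case $Z(\hat k)=Z(d_1)\pm\theta_T+o_p(1)$, with a nonrandom sign. If the limit is infinite, then $|\hat d-\hat k|\ge\operatorname{dist}(d_1,\mathbb Z)-O_p(\rho_T)$, so $|Z(\hat k)|\overset p\to\infty$. ∎

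**Proof of Proposition 3.4.** The first claim of Proposition 3.3 holds along every sequence in $\mathcal P(\bar K,g)$, and so holds uniformly. Accepting when $\operatorname{dist}(\hat d,\mathbb Z)\le C\rho_T$, with $C$ large, proves the upper bound.

For the lower bound, take $K=1$ and scalar series placed along a fixed unit vector. Let $\xi_t$ be iid $N(0,1)$. The null model is $X_t=\xi_t$. The alternative is
$$X_t=\Delta_+^{-\delta}v_t,\qquad\psi(z)=(1-\theta z)^\delta,\qquad\theta=1-1/\ell,\qquad\delta=\eta\rho_T,$$
with $\eta>0$ small. For $k\ge1$ we have $|\psi_k|\le\delta\theta^k/k$, so
$$\sum_{k\ge1}(1+k)^\beta|\psi_k|\le C\delta\ell^\beta\le C\eta.$$
Also $\psi(1)=\ell^{-\delta}\to1$. The alternative thus belongs to the class, and it satisfies U(ii) if $\eta\to0$.

Under the alternative, the data vector is $e^{\delta\mathsf B}\xi+\Pi_\delta r$. Here $\mathsf B=\sum_{k=1}^{T-1}(1-\theta^k)\mathsf S^k/k$, and $r_t=\sum_{k\ge t}\psi_k\xi_{t-k}$ is independent of $\xi=(\xi_1,\dots,\xi_T)^\top$. We have
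$$\|\delta\mathsf B\|_2^2\le\delta^2T\sum_{k\ge1}\min(\ell^{-2},k^{-2})\le2\eta^2,\qquad E|r|_2^2\le\sum_kk\psi_k^2\le\delta^2\log\ell .$$
By these bounds and (B.1), the covariance matrix $\Omega$ of the data satisfies $\|\Omega-I\|_2\le C\eta$. For small $\eta$, the Kullback–Leibler divergence $\frac12\{\operatorname{tr}(\Omega-I)-\log\det\Omega\}$ is at most $\|\Omega-I\|_2^2$. By Pinsker's inequality, the total variation distance is at most $C\eta$. A small fixed $\eta$ gives the lower bound, and $\eta\to0$ gives the last claim. ∎

**Proof of Proposition 3.5.** Let $\mathsf T_n(\cosh\theta)=\cosh n\theta$ be the Chebyshev polynomial. It is bounded by one on $[-1,1]$. On $[1,\infty)$ it is increasing and convex, with $\mathsf T_n'(1)=n^2$ and $\mathsf T_n(x)\le(2x)^n$.

We use two classical facts about a polynomial $p$ of degree at most $n$ with $|p|\le1$ on $[-1,1]$ (Rivlin, 1990). First, $|p'|\le n^2$ on $[-1,1]$. Second, $|p(x)|\le\mathsf T_n(x)$ for $x\ge1$.

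*Lower bound, Step 1: matching moments.* Put
$$n=\lceil14\log_2T\rceil,\qquad\delta=e^{-2n\sqrt g}/(20n^2),\qquad\mathcal I=[-1-g,-g].$$
Let $p$ have degree at most $n$, with $|p|\le1$ on $\mathcal I$. The two facts above, together with $\mathsf T_n(1+2s)\le e^{2n\sqrt s}$, give
$$|p(\delta)-p(0)|\le2n^2\delta e^{2n\sqrt{g+\delta}}\le e^{2n\sqrt\delta}/10\le1 .$$
By the separation theorem, the functional $p\mapsto p(\delta)-p(0)$ lies in the convex hull of the signed point evaluations on $\mathcal I$. By Carathéodory's theorem, it is represented by a signed measure $\varsigma$ on $\mathcal I$ with at most $n+2$ atoms and total variation at most one.

Let $\mu_0$ be $\varsigma^+$ plus a unit mass at $0$. Let $\mu_1$ be $\varsigma^-$ plus a unit mass at $\delta$. These two measures have equal moments up to order $n$.

*Step 2: the models.* Let $x_1,\dots,x_{n_1}$ list the atoms of $\mu_0+\mu_1$. Let $\xi_t\sim N(0,1)$ and $\zeta_t\sim N(0,I_{T+5})$ be independent iid sequences. Identify $\mathbb R^{n_1+T+5}$ with a subspace of $\mathcal H$. For $h\in\{0,1\}$ and an orthogonal matrix $O$, set
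$$Y_t=O\Big(\big(\mu_h\{x_j\}^{1/2}\Delta_+^{-x_j}\xi_t\big)_{j\le n_1},\ (T+5)^{-1/2}\Delta_+\zeta_t\Big).$$
Assign order $-1$ to the unused directions, and merge coordinates of equal order. The innovations are Gaussian with $E\|\varepsilon_t\|^2\le3$, so $E\|\varepsilon_t\|^4\le27$. Also $\|G_1\|\ge1$. Each model therefore lies in $\mathcal P(\infty,g)$, with $d_1=h\delta$ and $K=O(\log T)$.

Now draw $O$ from Haar measure. Two data matrices with the same Gram matrix $\mathsf G=(\langle Y_s,Y_t\rangle)_{s,t\le T}$ differ by an orthogonal factor. The conditional law of the data given $\mathsf G$ is thus the same in both mixtures, and it suffices to compare the laws of $\mathsf G$. By (B.1),
$$(T+5)\Pi_1\mathsf G\Pi_1^\top=\mathsf V+\mathsf M_h,\qquad\mathsf M_h=(T+5)\int\Pi_{x+1}\xi\xi^\top\Pi_{x+1}^\top\,d\mu_h(x).$$
Here $\mathsf V$ is a standard $T\times T$ Wishart matrix with $T+5$ degrees of freedom, independent of $\xi$.

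*Step 3: total variation.* The integrand above is a matrix polynomial in $x$. For complex $|x|\le4$,
$$\|\Pi_{x+1}\|\le\sum_{k<T}\pi_k(5)=\binom{T+4}5\le T^5.$$
By Cauchy's estimates, the Taylor remainder of the integrand after degree $n$ has norm at most $2^{-n}T^{10}|\xi|_2^2$ on $|x|\le2$. Since the moments match,
$$E\|\mathsf M_1-\mathsf M_0\|\le3(T+5)T^{11}2^{-n}.$$

The matrix $\mathsf V$ has density $w(V)\propto(\det V)^2e^{-\operatorname{tr}V/2}\mathbb 1\{V\succ0\}$, and $E\mathsf V^{-1}=I/4$ (Muirhead, 1982, Section 3.2). This density is continuously differentiable on the space of symmetric matrices. For symmetric $\mathsf M$, integrating its derivative in direction $\mathsf M$ gives
$$\int|w(V-\mathsf M)-w(V)|\,dV\le E\big|2\operatorname{tr}(\mathsf V^{-1}\mathsf M)-\tfrac12\operatorname{tr}\mathsf M\big|\le T\|\mathsf M\| .$$
Conditioning on $\xi$, the two mixtures are within total variation $3(T+5)T^{12}2^{-n}=O(1/T)$. The two error probabilities of any test then have suprema summing to at least $1-O(1/T)$. Hence $\delta_T^*(\infty,g)\ge\delta$, which is the lower bound.

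*Upper bound, Step 1: the test.* Let $\mu$ put mass $\kappa(d_j)\operatorname{tr}(P_jGP_j)$ at $d_j$. For a suitable constant $C_0$, it belongs to the set $\mathcal M$ of finitely supported measures on $[-\bar d,\bar d]$ with the following properties:

- the total mass is at most $C_0$;
- the largest atom, written $d(\mu)$, has mass at least $1/C_0$;
- every other atom lies at least $g$ below $d(\mu)$.

Put $a=\min(\beta,1)/(6\beta+3)$ and $C_1=2+4^{2\bar d+1}$. Now let $n$ be the largest integer with $C_1^{2n}\le T^a$, so that $n\asymp\log T$. Say that $\mu'\in\mathcal M$ *fits* if
$$\Big|\operatorname{tr}\hat F(\ell_r)-\int\ell_r^{2x}d\mu'(x)\Big|<T^{-a}\ell_r^{2d(\mu')},\qquad0\le r\le2n .$$
For the true $\mu$, Lemmas A.3 and A.4 bound the expected maximum of the left side, divided by $\ell_r^{2d_1}$, by
$$C(2^n\rho_T+\ell^{-\min(\beta,1)})\le CT^{-2a}.$$
So $\mu$ fits with probability at least $1-CT^{-a}$.

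Accept $H_0$ if some fitting measure has an integer as its largest atom. This is an open condition on the traces, so the test is measurable. It remains to show that any two fitting measures, with largest atoms $d\ge d'$, satisfy
$$d-d'\le Cn^{-2}e^{-cn\sqrt g}.\tag{B.5}$$

*Step 2: a bound without the gap.* Multiply both measures by $\ell^{2(x-d)}\le1$, and change variables to $y=4^{x-d}$. This gives measures $\lambda,\lambda'$ on $(0,1]$ of mass at most $C_0$. We have $\lambda\{1\}\ge1/C_0$, and the largest atom of $\lambda'$ is $z=4^{d'-d}$. Their moments up to order $2n$ differ by at most $2T^{-a}$. Consequently,
$$\Big|\int p\,d(\lambda-\lambda')\Big|\le4\qquad\text{whenever }\deg p\le2n\text{ and }|p|_1\le2C_1^{2n}.\tag{B.6}$$
For $y_0\in[4^{-2\bar d},1]$, let $q(y)=\mathsf T_n(2y/y_0-1)$. All its roots are positive, so $|q|_1=|q(-1)|\le C_1^n$.

First take $y_0=z$. Then $|q|\le1$ on $[0,z]$ and $q\ge1$ on $[z,1]$, so (B.6) gives $q(1)/C_0\le2C_0+4$. By convexity, $q(1)\ge2n^2(1/z-1)\ge2n^2(d-d')$. Thus $d-d'\le Cn^{-2}$. If $d-d'\ge g/2$, this forces $n\sqrt g\le C$, and (B.5) follows.

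*Step 3: using the gap.* Suppose instead that $d-d'<g/2$, so that $z>2^{-g}$. Take $y_0=4^{-g}$ and $p=q\{q-q(z)\}$. Apart from its largest atom, each of $\lambda,\lambda'$ is supported on $(0,y_0]$, where $|p|\le2q(1)$. Since $p(z)=0$, (B.6) gives
$$q(1)\{q(1)-q(z)\}/C_0\le4C_0q(1)+4 .$$
By convexity, $(1-z)q'(z)\le q(1)-q(z)\le C$.

Define $\theta>0$ by $\cosh\theta=2^{1+g}-1$, so that $\theta\asymp\sqrt g$. Using $\sinh x\ge xe^{x/2}/2$,
$$q'(z)\ge2\mathsf T_n'(\cosh\theta)=\frac{2n\sinh n\theta}{\sinh\theta}\ge cn^2e^{n\theta/2}.$$
Since $1-z\ge c(d-d')$, this proves (B.5). ∎
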